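# Exact Syndrome Decoding of Few Transpositions Cannot Reach the Genie-Aided Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two remote rankings of $n$ items differ by at most $t$ disjoint transpositions. Each ranking is compressed to an $s$-bit syndrome, and the changed positions must be found from the two syndromes alone. For binary strings and $t=n^{o(1)}$, BCH syndromes do this with asymptotically $2t\log n$ bits, the genie-aided limit. We prove that rankings admit no such syndromes, linear or not. For $t=n^{o(1)}$, every zero-error scheme exceeds the genie-aided limit by a factor of at least $31/30-o(1)$. For a fixed number $t$ of random transpositions and an error probability $\delta=n^{-o(1)}$ with $\delta\le 1/\log n$, the least possible excess over the limit lies between $(t-o(1))\log(1/\delta)$ and $(t+1)\log(1/\delta)+O(1)$. For one transposition it equals $(1+o(1))\log(1/\delta)$ and is attained by an explicit protocol. The lower bounds do not cover decoders that consult a whole ranking.

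## I. Introduction

Playlists, search results and preference lists are rankings, and copies of one ranking are often kept at several sites. When the copies drift apart through a few edits, the sites would like to find the edits using about as many bits as it takes to write them down. This number of bits is the *genie-aided limit*: it is what a transmitter would need if it already knew the other copy.

Synchronization has been studied for correlated files [2], [4] and for sets [3]. A basic tool is the syndrome. Two binary strings can be compressed separately so that their difference can be read from the compressed versions, without access to either string [5]. Sketches with this property are known for the Hamming distance [6] and for the edit distance [7]. When the number of flipped bits is $n^{o(1)}$, BCH syndromes asymptotically meet the genie-aided limit.

Su and Milenkovic [1] introduced the synchronization problem for rankings. They located one transposition from the moments $\sum_i i^j\sigma_i$, $j=1,2,3$, of the two rankings, at six times the genie-aided limit, and they interpreted these moments as ordinal Reed–Solomon parity checks. Algebraic checks also underlie the permutation codes of [8], [9]. This raises the question of whether better ordinal syndromes, possibly nonlinear, can reach the limit. The closest lower bounds that we know are those of Kane, Lovett and Rao [10], which concern the detection of one cycle of unbounded length. For a few transpositions, we know of no earlier bound that exceeds the genie-aided limit by a constant factor.

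We study the following problem. A transmitter holds $\sigma^X$, and a receiver holds a ranking $\sigma^Y$ obtained from $\sigma^X$ by disjoint transpositions. Each computes an arbitrary $s$-bit function of its own ranking. A decoder sees the two values and must output the positions where the rankings differ. The decoder may be the receiver, as in [1], or a coordinator that stores neither ranking. We use two models.

- *The exact model:* the decoder must be correct for every ranking and every set of at most $t$ disjoint transpositions.
- *The random model:* the ranking and the $t$ disjoint transpositions are uniformly random, and the decoder may fail with probability $\delta$.

Our contributions are as follows. In the exact model we prove that
$$s\ge \frac{31}{15}\,t\log\Big\lfloor \frac{n}{7t}\Big\rfloor-\frac t5-1 .$$
For $t=n^{o(1)}$, this is $31/30-o(1)$ times the genie-aided limit, and it implies that interaction saves a constant fraction of the communication. In the random model, with $t$ fixed, $\delta=n^{-o(1)}$ and $\delta\le 1/\log n$, we prove that every transposition costs at least $(1-o(1))\log(1/\delta)$ extra bits. We match this bound for $t=1$, and come within a factor $(t+1)/t$ of it for larger $t$. We also derive a lower bound for weak orders.

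Two limitations should be stated. We do not determine the best factor in the exact model; for one transposition it lies between $31/30$ and $3/2$. Also, our bounds concern the longer of the two syndromes. They say nothing about a one-way protocol whose receiver searches its entire ranking.

The proofs use entropy inequalities and the conditionally independent copies of Zhang and Yeung [11]. They were suggested by the classical argument for Bochert's theorem [12, Sec. 3.3], in which two permutations whose supports share one point have a 3-cycle as their commutator.

Section II gives the definitions. Section III treats the exact model, Section IV the random model, and Section V weak orders.

## II. Notation and Preliminaries

A ranking is a permutation $\sigma=(\sigma_1,\dots,\sigma_n)\in\mathbb S_n$. The ranking $\sigma\,(a\;b)$ is obtained by swapping the entries in positions $a$ and $b$. Let $\mathcal M_t$ be the set of products of $t$ disjoint transpositions. Logarithms are binary, and $H$ and $I$ denote entropy and mutual information.

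**Definition II.1.** A *syndrome scheme* of length $s$ consists of maps $f_X,f_Y:\mathbb S_n\to\{0,1\}^s$ and a decoder $g$. It *succeeds* on $(\sigma^X,\sigma^Y)$ if
$$g\big(f_X(\sigma^X),f_Y(\sigma^Y)\big)=\{i:\sigma^X_i\ne\sigma^Y_i\}.$$

**Definition II.2.** A scheme is *$t$-exact* if it succeeds on $(\sigma,\sigma\tau)$ for all $\sigma\in\mathbb S_n$ and all $\tau\in\mathcal M_0\cup\dots\cup\mathcal M_t$. It is a *$(t,\delta)$-scheme* if it fails on $(\sigma,\sigma\tau)$ with probability at most $\delta$ when $\sigma\in\mathbb S_n$ and $\tau\in\mathcal M_t$ are uniform and independent.

The decoder is not asked how the changed positions are paired, or which items they hold. The lower bounds therefore also apply to decoders that output more. Passing to inverse permutations shows that they apply to decoders that name the swapped items instead of their positions. Shared randomness does not help in the random model, since its best value can be fixed.

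It is convenient to merge the two maps. A *state* $\rho$ is a ranking together with a side, $X$ or $Y$. Let $\chi(\rho)$ consist of the side and the syndrome computed on that side. For any random state,
$$H(\chi(\rho))\le s+1. \tag{1}$$
If $\tau$ is a product of disjoint transpositions, then $\rho\tau$ denotes the state obtained by applying $\tau$ and switching the side once. Thus $\chi(\rho)$ and $\chi(\rho\tau)$ always form an input to the decoder.

Fix an integer $k\ge1$ with $n\ge(2k+5)t$, and put
$$N=\Big\lfloor \frac{n}{(2k+5)t}\Big\rfloor,\qquad L=t\log N .$$
Choose $2k+5$ disjoint *zones* of positions, each made of $t$ disjoint *blocks* of size $N$. A *tuple* $A=(A_1,\dots,A_t)$ of a zone contains one position from each of its blocks. For tuples $A,B$ of different zones, the *step* $\langle A,B\rangle$ is $\prod_j (A_j\;B_j)$. A *random step* between two given zones has independent uniform tuples, and hence entropy $2L$.

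Steps are involutions, and steps on disjoint pairs of zones commute. For tuples $A,B,D$ of three different zones,
$$\rho\,\langle A,D\rangle\langle A,B\rangle=\rho\,\langle A,B\rangle\langle B,D\rangle. \tag{2}$$
We use the following fact repeatedly. If a uniform state is independent of a collection of random steps, then it remains uniform and independent of the collection after any fixed sequence of these steps is applied.

Finally, define
$$\eta=\max H\big(\tau\mid\chi(\rho),\chi(\rho\tau)\big),\qquad \lambda=s+1-2L+\eta. \tag{3}$$
Here $\rho$ is a uniform state, $\tau$ is an independent random step, and the maximum is over all pairs of zones. A step between given zones is determined by the positions it changes, so $\eta=0$ for a $t$-exact scheme. The quantity $\lambda$ measures the excess length of the scheme.

## III. Exact Synchronization from Transposition Errors

For $t\le n/7$, the genie-aided limit is
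$$\log\sum_{j=0}^t|\mathcal M_j|=2t\log n-t\log t+O(t).$$

Let $p$ be a prime with $n<p\le 2n$. The $4t$ Reed–Solomon checks $\sum_i i^j\sigma_i \bmod p$, $1\le j\le 4t$, locate up to $2t$ changed entries [13]. For one transposition, the three moments of [1] suffice. Reducing them modulo $p$ gives Protocol 1.

> **Protocol 1: Three Moments (after [1])**
> 1. Each side computes $\sum_i i^j\sigma_i \bmod p$ for $j=1,2,3$.
> 2. The decoder forms the differences $\Delta_1,\Delta_2,\Delta_3$. If $\Delta_1=0$, it reports no change.
> 3. Otherwise it solves $a+b=\Delta_2/\Delta_1$ and $ab=(a+b)^2-\Delta_3/\Delta_1$ in $\mathbb F_p$, and outputs $\{a,b\}$.

The protocol is correct because the transposition $(a\;b)$ gives $\Delta_j=e(a^j-b^j)$ with $e=\sigma^X_b-\sigma^X_a\neq0$. Its length is $3\log n+O(1)$. The third moment pays for the value $e$, which the decoder was never asked to find. The next theorem shows that no scheme avoids a cost of this order.

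**Theorem III.1.** *Let $t\ge 1$ and $n\ge 7t$. Every $t$-exact syndrome scheme has length*
$$s\ \ge\ \frac{31}{15}\,t\log\Big\lfloor\frac n{7t}\Big\rfloor-\frac t5-1 .$$
*In particular, if $t=n^{o(1)}$, then $s$ is at least $31/30-o(1)$ times the genie-aided limit.*

The idea is to find different items that the syndrome treats alike. If $\lambda$ is small, the effect on the syndrome of replacing one such item by the other can be predicted without knowing where the replacement happens. Swapping the two items then fails to reveal their positions. Two lemmas make this precise. Both hold for every syndrome scheme and every $k$.

**Lemma III.2.** *Let $\rho$ be a uniform state and $\tau$ an independent random step. Then*
$$H\big(\chi(\rho\tau)\mid\chi(\rho),\tau\big)\le\lambda, \tag{4}$$
$$H\big(\chi(\rho\tau)\mid\rho\big)\ge s+1-\lambda. \tag{5}$$
*In particular, $\lambda\ge0$.*

*Proof.* Write $Z=\chi(\rho)$ and $Z'=\chi(\rho\tau)$. Expanding $H(Z',\tau\mid Z)$ in two ways gives
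$$2L+H(Z'\mid Z,\tau)=H(Z'\mid Z)+H(\tau\mid Z,Z')\le s+1+\eta,$$
which is (4). Since $Z'$ is a function of $(\rho,\tau)$,
$$H(Z'\mid\rho)=2L-H(\tau\mid\rho,Z')\ge 2L-\eta,$$
which is (5). ∎

**Lemma III.3.** *There are jointly distributed random variables $\omega,B,D,D',T$ with the following properties. The variable $\omega$ is a state, $B$ is a tuple of one fixed zone, and $D,D'$ are tuples of another fixed zone. The pair $(D,D')$ is a function of $T$. Each of the triples $(\omega,B,D)$ and $(\omega,B,D')$ is uniformly distributed. With*
$$Z=\chi(\omega\langle B,D\rangle),\qquad Z'=\chi(\omega\langle B,D'\rangle),$$
*we have*
$$H(D'\mid\omega,B,D)\ge L-(1+2/k)\lambda, \tag{6}$$
$$H(Z'\mid Z,T)\le 2k\lambda, \tag{7}$$
$$H(B\mid Z,T)\ge L-3\lambda. \tag{8}$$

*Proof.* Let $\rho$ be a uniform state. Let $\alpha_1,\dots,\alpha_k,\beta,\nu$ be random steps on $k+2$ disjoint pairs of zones, and let $B$ be a uniform tuple of the remaining zone. Take all of these to be independent. Put
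$$C_0=\chi(\rho\,\alpha_1\cdots\alpha_k\beta),\qquad C_1=\chi(\rho\,\alpha_1\cdots\alpha_k\beta\nu).$$
By (1), and by (5) applied to the step $\beta$,
$$I(\alpha_1,\dots,\alpha_k;C_0\mid\rho,\nu)\le\lambda .$$
By (4), $H(C_1\mid C_0,\nu)\le\lambda$. Hence $I(\alpha_1,\dots,\alpha_k;C_0,C_1\mid\rho,\nu)\le2\lambda$. The $\alpha_i$ are independent given $(\rho,\nu)$, so some index $i$ satisfies
$$I(\alpha_i;C_0,C_1\mid\rho,\nu)\le 2\lambda/k. \tag{9}$$

Fix this index and write $\alpha_i=\langle A,D\rangle$. Let $\gamma$ be the sequence of the other $k$ steps among $\alpha_1,\dots,\alpha_k,\beta$. Put
$$\omega=\rho\,\nu\langle A,B\rangle,\qquad C_2=\chi(\rho\,\alpha_1\cdots\alpha_k\beta\nu\langle A,B\rangle).$$
By (2) and commutation,
$$C_2=\chi(\omega\langle B,D\rangle\gamma). \tag{10}$$
By (4), $H(C_2\mid C_1,A,B)\le\lambda$.

Group the variables as
$$U=(\rho,A),\qquad W=(\nu,B),\qquad Q=(D,\gamma),\qquad C=(C_0,C_1,C_2).$$
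Then $U,W,Q$ are independent. The variable $C$ is a function of $(U,W,Q)$, and $C_0$ is a function of $(U,Q)$. The tuple $B$ is independent of all the variables in (9), so the bounds above give
$$I(D;C\mid U,W)\le(1+2/k)\lambda,\qquad H(C_1,C_2\mid U,W,C_0)\le2\lambda. \tag{11}$$

Now draw $Q'=(D',\gamma')$ from the conditional law of $Q$ given $(U,W,C)$, conditionally independently of $Q$. Then $(U,W,Q')$ has the same law as $(U,W,Q)$, and it yields the same value of $C$. Set $T=(Q,Q')$. The state $\omega$ is uniform and independent of $(B,Q)$, and likewise of $(B,Q')$. This gives the claimed uniformity.

*Proof of (6).* The pair $(\omega,B)$ is a function of $(U,W)$. Therefore
$$H(D'\mid\omega,B,D)\ge H(D'\mid U,W,Q)=H(D'\mid U,W,C)=L-I(D;C\mid U,W),$$
and (11) applies.

*Proof of (7).* By (10), applying the $k$ steps of $\gamma$ one at a time leads from $Z$ to $C_2$. We also have $C_2=\chi(\omega\langle B,D'\rangle\gamma')$, so undoing the $k$ steps of $\gamma'$ leads from $C_2$ to $Z'$. Each of these $2k$ steps is a function of $T$, and each acts on a uniform state independent of that step. The chain rule and (4) give (7).

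*Proof of (8).* The variable $W$ is independent of $(U,Q)$, and also of $(U,Q')$. Each of these two pairs determines $C_0$. Hence
$$
\begin{aligned}
I(W;T\mid U)&=H(Q'\mid U,Q)-H(Q'\mid U,W,Q)\\
&\le H(Q'\mid U,C_0)-H(Q'\mid U,W,C)\\
&=H(Q'\mid U,W,C_0)-H(Q'\mid U,W,C)\ \le\ 2\lambda,
\end{aligned}
$$
where the last inequality uses (11). Thus $H(W\mid U,T)\ge3L-2\lambda$.

We have $Z=\chi(\tilde\rho\,\nu)$ for $\tilde\rho=\rho\langle A,B\rangle\langle B,D\rangle$. This state is uniform, is independent of $\nu$, and is a function of $(U,T,B)$. So $H(\nu\mid U,T,B,Z)\le\eta$, and
$$3L-2\lambda\le H(Z)+H(B\mid Z,T)+H(\nu\mid U,T,B,Z)\le s+1+\eta+H(B\mid Z,T).$$
By (3), this is (8). ∎

*Proof of Theorem III.1.* Apply Lemma III.3 with $k=1$. Since the scheme is $t$-exact, $\eta=0$ and $\lambda=s+1-2L$.

Let $m$ be the expected number of indices $j$ with $D_j=D'_j$. Given $D$, the tuple $D'$ is described by the set of these indices and by its other coordinates. So $H(D'\mid D)\le t+(t-m)\log N$, and (6) gives
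$$m\log N\le3\lambda+t. \tag{12}$$

Let $\rho=\omega\langle B,D\rangle$ and $\rho'=\omega\langle B,D'\rangle$. Define
$$\rho''=\rho'\prod_{j:\,D_j\ne D'_j}(D_j\;D'_j),\qquad Z''=\chi(\rho''),$$
where the product is applied as one edit. If $D_j\neq D_j'$, the entries in the three relevant positions have the following form.

| state | position $B_j$ | position $D_j$ | position $D'_j$ |
|---|---|---|---|
| $\omega$ | $z$ | $y$ | $y'$ |
| $\rho$ | $y$ | $z$ | $y'$ |
| $\rho'$ | $y'$ | $y$ | $z$ |
| $\rho''$ | $y'$ | $z$ | $y$ |

Thus $\rho''$ differs from $\rho$ exactly by the transpositions $(B_j\;D'_j)$ with $D_j\ne D'_j$. Its side is opposite to that of $\rho$ and $\rho'$. The scheme therefore succeeds on both pairs $(\rho,\rho'')$ and $(\rho',\rho'')$. For each $j$ with $D_j\ne D_j'$, the first pair reveals $B_j$ and the second reveals the set $\{D_j,D_j'\}$. Consequently,
$$H(B\mid Z,Z'')\le m\log N,\qquad H(D,D'\mid Z',Z'')\le t+m\log N. \tag{13}$$

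The triple $(\rho',B,D')$ is uniform and is in bijection with $(\omega,B,D')$. Also, $D$ and $D'$ both have entropy $L$ given $(\omega,B)$, so $H(D\mid\omega,B,D')=H(D'\mid\omega,B,D)$. By (6),
$$H(D,D'\mid Z')\ge H(D,D'\mid\rho',B)=L+H(D\mid\omega,B,D')\ge2L-3\lambda .$$
Together with (1) and (13), this yields
$$
\begin{aligned}
H(Z''\mid Z',D,D')&=H(Z''\mid Z')+H(D,D'\mid Z',Z'')-H(D,D'\mid Z')\\
&\le4\lambda+t+m\log N .
\end{aligned}
\tag{14}
$$

Combining (7), (8) and (12)–(14),
$$
\begin{aligned}
L-3\lambda\le H(B\mid Z,T)&\le H(Z'\mid Z,T)+H(Z''\mid Z',T)+H(B\mid Z,Z'')\\
&\le6\lambda+t+2m\log N\\
&\le12\lambda+3t .
\end{aligned}
$$
Hence $s+1-2L=\lambda\ge L/15-t/5$, which is the claimed bound. ∎

**Remark III.4.** Interaction removes the gap. Let $t=n^{o(1)}$ and $\mu=\sum_{j\le t}|\mathcal M_j|$. Given either ranking, the other has $\mu$ possible values. For such balanced pairs, Orlitsky [2] proved that three messages of total length $(1+o(1))\log\mu$ let the receiver recover $\sigma^X$ without error. If the receiver then announces the edit, a coordinator learns it after $(2+o(1))\log\mu$ bits in all.

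Now consider two syndromes, possibly of different lengths. The shorter needs $(1-o(1))\log\mu$ bits by counting, and Theorem III.1 applies to the longer. Their total length is therefore at least $(2+1/30-o(1))\log\mu$.

## IV. Synchronization from Random Transposition Errors

In this section $t$ is fixed, so the genie-aided limit is $2t\log n+O(1)$. Once errors are allowed, the value $e$ in Protocol 1 can be shortened by keeping only a residue of each item. We also split each position into a short part and a long part, and use the third moment only on the short part. This is a form of interleaved Reed–Solomon decoding.

For an integer $2\le K\le\sqrt n$, let $h(x)\in\{0,\dots,K-1\}$ be the residue of $x$ modulo $K$. Write each position as $i=u_i+Kw_i$ with $0\le u_i<K$. Choose primes $p_1,p_2$ with $2K<p_1\le4K$ and $n/K<p_2\le2n/K$.

> **Protocol 2: Single Random Transposition**
> 1. Each side computes $\sum_i u_i^j\,h(\sigma_i)\bmod p_1$ for $j=1,2,3$.
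> 2. Each side computes $\sum_i w_i\,h(\sigma_i)$ and $\sum_i u_iw_i\,h(\sigma_i)$ modulo $p_2$.
> 3. From the first three differences, the decoder finds $u_a,u_b$ as in Protocol 1, and then $e=\Delta_1/(u_a-u_b)$.
> 4. The last two differences are $e(w_a-w_b)$ and $e(u_aw_a-u_bw_b)$. The decoder solves for $w_a,w_b$ and outputs $\{a,b\}$.

**Theorem IV.1.** *Fix $t\ge1$. Let $\delta=\delta(n)$ satisfy $\delta\le1/\log n$ and $\log(1/\delta)=o(\log n)$. As $n\to\infty$, the least length $s_t$ of a $(t,\delta)$-scheme satisfies*
$$2t\log n+(t-o(1))\log\frac1\delta\ \le\ s_t\ \le\ 2t\log n+(t+1)\log\frac1\delta+O(1).$$
*For $t=1$, Protocol 2 has length $2\log n+\log(1/\delta)+O(1)$, and so*
$$s_1=2\log n+(1+o(1))\log\frac1\delta .$$

*Proof.* We prove the two upper bounds first.

*Upper bound for $t=1$.* Take $K=\lceil2/\delta\rceil$, which is at most $\sqrt n$ for large $n$. Two distinct uniform elements of $\{1,\dots,n\}$ are congruent modulo $K$ with probability at most $1/K$. So, except with probability $\delta$, we have both $u_a\ne u_b$ and $e=h(\sigma^X_b)-h(\sigma^X_a)\ne0$.

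In that case, line 3 recovers $\{u_a,u_b\}$. Either element may be called $u_a$, since exchanging $a$ and $b$ only negates $e$. It recovers $e$ as an integer because $|e|<K<p_1/2$. Since $p_2>K$, both $e$ and $u_a-u_b$ are invertible modulo $p_2$, so the system in line 4 has a unique solution. This determines $w_a$ and $w_b$, which are less than $p_2$. The length is
$$3\log p_1+2\log p_2+O(1)=2\log n+\log K+O(1).$$

*Upper bound for general $t$.* Take $K=\lceil2t/\delta\rceil$. The integer vector $\big(h(\sigma^Y_i)-h(\sigma^X_i)\big)_{i\le n}$ has at most $R=n^{2t}(2K)^t$ possible values. Except with probability $t/K\le\delta/2$, its support is the set of changed positions.

Choose a prime $p$ with $2R/\delta<p\le4R/\delta$, and use the syndrome $\sum_i c_i\,h(\sigma_i)\bmod p$. For independent uniform $c_i\in\mathbb F_p$, two distinct possible vectors give the same syndrome difference with probability $1/p$. Hence some fixed choice of the $c_i$ determines the vector except with probability $R/p\le\delta/2$. The length is $\lceil\log p\rceil$, as claimed.

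*Lower bound.* Write $\ell=\log(1/\delta)$. Fix $0<\varepsilon<1$ and an integer $k\ge4/\varepsilon$. Implied constants below may depend on $t$ and $k$. Put $M=2|\mathcal M_t|/N^{2t}=O(1)$.

Suppose that a random edit takes each value in $\mathcal M_t$ with probability at most $2N^{-2t}$, and acts on an independent uniform state. Then the probability that it lies in $\mathcal M_t$ and the scheme fails is at most $M\delta$. In particular, Fano's inequality gives $\eta\le1+2LM\delta=O(1)$. Hence
$$\lambda=s-2t\log n+O(1).$$
Since $\ell\to\infty$, it suffices to show that $\lambda\le(1-\varepsilon)t\ell$ is impossible for large $n$. Assume that this inequality holds.

Apply Lemma III.3. By (6) and subadditivity, there is an index $j$ with
$$\Gamma:=\log N-H(D'_j\mid\omega,B,D)\le\frac{(1+2/k)\lambda}{t}\le\Big(1-\frac\varepsilon2\Big)\ell. \tag{15}$$
Let $\xi=\xi_1\cdots\xi_t$ be an independent random step, with transpositions $\xi_i$, on two zones other than those of $B$ and $D$. The law of
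$$\Xi=(\omega,B,D,D'_j,\xi)$$
has relative entropy $\Gamma$ with respect to the uniform law.

We now carry out the swap from the proof of Theorem III.1 in coordinate $j$ only. The transpositions $\xi_i$ pad each edit to size $t$. Define
$$\tau_1=\xi_j\prod_{i\ne j}(B_i\;D'_i),\qquad\tau_2=\xi_j\prod_{i\ne j}(B_i\;D_i),$$
$$\tau_3=(D_j\;D'_j)\prod_{i\ne j}\xi_i,\qquad\tau_4=(B_j\;D'_j)\prod_{i\ne j}\xi_i,$$
where $(D_j\;D'_j)$ is the identity if $D_j=D'_j$. Let $\rho=\omega\langle B,D\rangle$, $\rho_0=\omega\langle B,D'\rangle$, and $\rho_r=\rho_{r-1}\tau_r$ for $r=1,2,3$. Write $Z_r=\chi(\rho_r)$, so that $Z_0=Z'$. If $D_j\ne D'_j$, the table in Section III shows that $\rho_3=\rho\tau_4$.

Let $G$ be the event that $D_j\ne D'_j$ and that the scheme succeeds on all four pairs
$$(\rho_0,\rho_1),\quad(\rho_1,\rho_2),\quad(\rho_2,\rho_3),\quad(\rho,\rho\tau_4).$$
The first pair is a function of the uniform variable $(\omega,B,D',\xi)$, so it fails with probability at most $M\delta$. The other conditions depend only on $\Xi$. If $\Xi$ were uniform, the probability that one of them is violated would be at most $\delta'=3M\delta+1/N$.

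By data processing for relative entropy, an event of uniform measure at most $\delta'$ has probability at most $(\Gamma+1)/\log(1/\delta')$ under the true law of $\Xi$. Since $\ell=o(\log n)$, we have $\log(1/\delta')\ge\ell-O(1)$. By (15), for large $n$,
$$\mathbb P(G)\ge1-M\delta-\frac{\Gamma+1}{\ell-O(1)}\ge\frac\varepsilon3. \tag{16}$$

We next bound $\mathbb P(G)$ from above. Write $H_G$ for entropy under the law conditioned on $G$. For $r=1,2,3$, let $\theta_r$ be the ordered list of the $2t$ positions in the definition of $\tau_r$. This list ranges over $N^{2t}$ values.

The pair $(\rho_0,\theta_1)$ is uniform. For $r=2,3$, the pair $(\rho_{r-1},\theta_r)$ is a function of $\Xi$ that would be uniform if $\Xi$ were. Data processing therefore gives $H(\theta_r\mid\rho_{r-1})\ge2L-\Gamma$ in all three cases. We also have
$$H(\theta_r\mid\rho_{r-1})\le1+\mathbb P(G)\,H_G(\theta_r\mid\rho_{r-1})+(1-\mathbb P(G))\,2L,$$
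and so
$$\mathbb P(G)\big(2L-H_G(\theta_r\mid\rho_{r-1})\big)\le\Gamma+1. \tag{17}$$

On $G$, the pair $(Z_{r-1},Z_r)$ determines $\theta_r$, apart from the order of $D_j$ and $D_j'$ when $r=3$. Hence
$$
\begin{aligned}
H_G(Z_r\mid Z_{r-1},\theta_r)&=H_G(Z_r\mid Z_{r-1})+H_G(\theta_r\mid Z_{r-1},Z_r)-H_G(\theta_r\mid Z_{r-1})\\
&\le s+2-H_G(\theta_r\mid\rho_{r-1}).
\end{aligned}
$$
With (3) and (17), this gives
$$\mathbb P(G)\,H_G(Z_r\mid Z_{r-1},\theta_r)\le\lambda+\Gamma+2. \tag{18}$$

Let $S=\big(T,(B_i)_{i\ne j},\xi\big)$. This variable determines $\theta_1,\theta_2,\theta_3$. On $G$, the pair $(Z,Z_3)$ determines $B_j$. By (7) and (18),
$$
\begin{aligned}
H(B_j\mid Z,S)&\le2k\lambda+H(B_j\mid Z,Z_0,S)\\
&\le2k\lambda+1+(1-\mathbb P(G))\log N+3(\lambda+\Gamma+2).
\end{aligned}
$$
On the other hand, $\xi$ is independent of $(B,Z,T)$, and $(B_i)_{i\neq j}$ has entropy $(t-1)\log N$. So (8) gives $H(B_j\mid Z,S)\ge\log N-3\lambda$. Therefore
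$$\mathbb P(G)\log N\le(2k+6)\lambda+3\Gamma+7=O(\ell)=o(\log n).$$
This contradicts (16). ∎

**Remark IV.2.** A receiver that consults its whole ranking can test every candidate against a random hash of $\sigma^X$. This needs only $2t\log n+\log(1/\delta)+O(1)$ bits. For $t\ge2$ and $\delta$ as in Theorem IV.1, decoding from syndromes is therefore strictly more expensive in the second-order term.

## V. Synchronization of Weak Orders

We represent a weak order with $q$ tiers as a word in $\{0,\dots,q-1\}^n$. A transposition swaps two entries, and the decoder must output the positions whose entries changed. Exact syndrome schemes are defined as before.

For $q=2$, a BCH code that corrects $2t$ errors gives a $t$-exact scheme of length $2t\lceil\log(n+1)\rceil$ [13]. For fixed $t$, this is within $O(1)$ bits of the genie-aided limit. With many tiers, a larger excess is unavoidable, even though the decoder is not asked for any tier.

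**Theorem V.1.** *Fix $t\ge1$, and let $q=q(n)$ satisfy $q\ge t\log n$ and $q=n^{o(1)}$. Every $t$-exact syndrome scheme for weak orders with $q$ tiers has length at least*
$$2t\log n+(t-o(1))\log q .$$

*Proof.* Apply the scheme to the word $(\sigma_i\bmod q)_{i\le n}$ of a ranking $\sigma$. It finds all changed positions of the ranking unless some transposition swaps two congruent items. In the random model this has probability at most $t/q$. We thus obtain a $(t,t/q)$-scheme for rankings, and Theorem IV.1 applies. ∎

## VI. Conclusion

We have shown that, for $t=n^{o(1)}$ transpositions, no pair of syndromes locates the changes in a ranking exactly at the genie-aided limit. Binary syndromes reach this limit, and interactive protocols for rankings avoid the gap. For one random transposition and the stated range of error probabilities, we determined the optimal syndrome length up to lower-order terms in the excess.

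Three questions remain open. The first is whether the three moments of Su and Milenkovic, reduced modulo a prime, are asymptotically optimal in the exact model; Theorem IV.1 suggests that they are. The second is whether the gap persists when the receiver's syndrome may be much longer than the transmitter's. The third is what the corresponding bounds are for deletions and translocations.
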